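# The Metric Distortion of Hyperbolic Entailment Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic space contains every tree with distortion $1+\varepsilon$, and the entailment cones of Ganea, Bécigneul and Hofmann can encode the ancestor relation of every tree. We show that in general no embedding does both, whatever the dimension, and we determine the loss. If the cones encode the hierarchy exactly, the least distortion of the complete binary tree with $N$ nodes is $2^{\sqrt{2\log_2N}}$, up to polylogarithmic factors. For the worst tree it is $\Theta(N/\log\log N)$, barely better than on a line. Euclidean cones need distortion $N^{\Omega(1)}$ already for the binary tree, which separates the two cone models.

## 1. Introduction

An embedding of a taxonomy can record which concepts are close and which concepts entail which. Ganea et al. (2018) use a different tool for each purpose. They choose hyperbolic space because it almost preserves tree metrics (Sarkar, 2011; Sala et al., 2018). They then model entailment by nested geodesic cones, whose shape they derive from four axioms. We ask how much of the tree metric can survive once the cones are required to be correct.

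Later theory has concentrated on the order alone. Suzuki et al. (2019) identify it with containment of spherical caps, and Yu et al. (2024) describe the cones as shadows. Some finite orders are not containment orders of balls in any dimension (Felsner et al., 1999; Meyer, 2026), but trees always are. On the metric side, van Spengler and Mettes (2025) note that optimization-based methods, cones included, can produce heavily distorted embeddings. Gao et al. (2026) describe a conflict between distance losses and entailment losses. We know of no earlier bound on the distortion forced by the cones themselves.

We prove the following.

- For complete trees, the optimal distortion is $2^{\sqrt{2\log_2N}}$ up to polylogarithmic factors. The lower bound holds for every aperture allowed by the four axioms, in every dimension and at every scale. Dimension two suffices for the upper bound.
- For the optimal cones of Ganea et al., the worst-case distortion over trees is $\Theta(N/\log\log N)$.
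- Euclidean cones need polynomial distortion for the binary tree. Curvature therefore gives a provable advantage, although every order represented by the hyperbolic cones is also represented by the Euclidean ones.
- The non-geodesic umbral cones of Yu et al. allow distortion $1+\varepsilon$.

The table gives the least distortion with unrestricted dimension.

| Model | Complete binary tree | Worst tree |
|---|---|---|
| Hyperbolic, no cones (Sarkar, 2011) | $1+\varepsilon$ | $1+\varepsilon$ |
| Euclidean, no cones (Bourgain, 1986; Matoušek, 1999) | $\Theta(\sqrt{\log\log N})$ | $\Theta(\sqrt{\log\log N})$ |
| Euclidean cones | $N^{\Omega(1)}$ | $\Omega(N/\log\log N)$ |
| Hyperbolic cones | $2^{\sqrt{2\log_2N}\pm O(\log\log N)}$ | $\Theta(N/\log\log N)$ |
| Umbral cones | $1+\varepsilon$ | $1+\varepsilon$ |

## 2. Mathematical preliminaries

**Notations.** Trees are finite and rooted, with $N$ nodes and unit-length edges. The path metric is $d_T$. We write $x\preceq y$, and say that $y$ is *below* $x$, if $x$ is $y$ or an ancestor of $y$. Nodes are identified with their images, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm.

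### 2.1 Hyperbolic geometry

Let $d$ be the distance in the Poincaré ball $\mathbb D^n$. Put $r_x=d(O,x)$ and $\omega_x=x/\|x\|$. In the *Klein coordinates* $\hat x=\tanh(r_x)\,\omega_x$, geodesics are straight lines.

**Hyperbolic trigonometry.** Suppose two sides of a triangle have lengths $\lambda,\lambda'$ and leave their common vertex in unit directions $e,e'$. The third side $d$ satisfies

$$\cosh d=\cosh(\lambda-\lambda')+\tfrac12\sinh\lambda\sinh\lambda'\,\|e-e'\|^2,\tag{1}$$

or equivalently

$$\sinh^2\tfrac d2=\sinh^2\tfrac{\lambda-\lambda'}2+\tfrac14\sinh\lambda\sinh\lambda'\,\|e-e'\|^2.\tag{2}$$

### 2.2 Entailment cones

The cone $\mathfrak S_x$ is the union of the geodesic rays from $x$ that make an angle at most $\psi(x)$ with the outward radial direction. The aperture $\psi$ is defined outside a ball around $O$. Put

$$\alpha(x)=\sin\psi(x),\qquad \sinh R_x=\alpha(x)\sinh r_x.$$

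Call $\psi$ *admissible* if $0\le\psi\le\pi/2$ and $R_x$ is a non-increasing function of $r_x$. Ganea et al. (Lemma 2 and Theorem 3) show that their four axioms imply admissibility. Their *optimal cones* have a constant $R_x=R$, with $\sinh R=2K>0$. Their *Euclidean cones* are defined in $\mathbb R^n$ in the same way, with $\sin\psi(x)=K/\|x\|$.

**Order embeddings and distortion.** An *order embedding* maps a tree into the domain of $\psi$ so that $y\in\mathfrak S_x$ if and only if $x\preceq y$. Its *distortion* is the least $D$ such that $s\,d_T\le d\le Ds\,d_T$ for some $s>0$. Since $s$ is free, changing the curvature changes nothing. Its *spread* $\Phi$ is the ratio of the largest to the smallest distance between distinct nodes. For a tree of depth $k$,

$$\Phi/(2k)\le D\le 2k\,\Phi.\tag{3}$$

**Lemma 1.** *Let $R=R_x$, $\beta=\tanh R$ and $r_y\ge R$. Each of the following is equivalent to $y\in\mathfrak S_x$.*

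*(a) $d(x,y)\le\tau(y)-\tau(x)$, where $\tau(z)=\operatorname{arcosh}(\cosh r_z/\cosh R)$.*

*(b) $\|\hat y-\hat x\|\le t_\beta(\hat y)-t_\beta(\hat x)$, where $t_\beta(p)=\sqrt{\|p\|^2-\beta^2}$. This inequality also describes the Euclidean cone at $\hat x$ with $K=\beta$.*

*(c) $\angle(\omega_x,\omega_y)\le\kappa(r_x)-\kappa(r_y)$, where $\kappa(r)=\arcsin(\beta\coth r)-\arcsin\beta$. Here we assume $R>0$.*

*Proof.* See Appendix A. ∎

Part (c) is due to Suzuki et al. For optimal cones, it says that the spherical cap with centre $\omega_x$ and radius $\kappa(r_x)$ contains the corresponding cap of $y$. The function $\kappa$ is decreasing and less than $\pi/2$. Moreover $\kappa(r)\asymp e^{-2r}$ on $[R,\infty)$, with constants depending on $K$.

## 3. Distortion in the Poincaré Ball

**Thin cones.** An optimal cone at radius $r$ has aperture of order $e^{-r}$, so it stays near its axis until radius about $2r$. A hierarchy can therefore use the exponential volume growth only once per doubling of the radius. The next lemma makes this precise.

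**Lemma 2.** *(i) If $\psi$ is admissible, $y\in\mathfrak S_x$ and $d=d(x,y)$, then*

$$\cosh r_y\ge\cosh r_x\cosh d,\qquad d\le r_y-r_x+\log2,\qquad \alpha(y)\le\alpha(x)/\cosh d.$$

*(ii) Consider points at mutual distance at least $s$. Suppose they lie in a geodesic cone of half-angle $\theta\le\pi/2$, within distance $\ell$ of its apex. If $\sin\theta\sinh\ell\le s/4$, there are at most $2\ell/s+1$ of them.*

*Proof.* (i) The first inequality is the law of cosines with $\angle Oxy\ge\pi/2$. The second follows from $\cosh r_y/\cosh r_x\le e^{r_y-r_x}$. The third follows from $R_y\le R_x$ and $\sinh r_y/\sinh r_x\ge\cosh r_y/\cosh r_x$.

(ii) By the law of sines, each point is within $s/4$ of the initial segment of length $\ell$ of the axis. The projections to that segment are at least $s/2$ apart. ∎

**Wide cones.** One might avoid thin cones by shrinking the tree and using many dimensions. The requirement that non-descendants stay outside each cone prevents this.

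**Lemma 3.** *Let $\psi$ be admissible. Suppose the complete binary tree of depth $k$ has an order embedding of spread at most $\Phi$ in which $\alpha\ge1/\Lambda$ at every node. Then $k\le C\log(2\Lambda\Phi)$, for an absolute constant $C$.*

*Proof.* See Appendix B. ∎

**Complete trees.** Roughly, the $j$-th doubling of the radius leaves room for $2^j$ nodes along an axis, hence for $j$ binary generations. So $J$ doublings give depth about $J^2/2$. This count gives the right exponent.

**Theorem 4.** *Fix $b\ge2$, and let $T$ be a complete $b$-ary tree with $N>1$ nodes.*

*(i) For every dimension and every admissible aperture, every order embedding of $T$ has*

$$\Phi\ge c_b\,2^{\sqrt{2\log_2N}}\qquad\text{and}\qquad D\ge c_b\,2^{\sqrt{2\log_2N}}/\log N,$$

*where $c_b>0$ depends only on $b$.*

*(ii) For every $K>0$, the optimal cones in $\mathbb D^2$ admit an order embedding of $T$ with*

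$$D\le C_{b,K}\,(\log N)^{3/2}\,2^{\sqrt{2\log_2N}}.$$

*Proof.* See Appendix C. ∎

**Arbitrary trees.** Every tree embeds in a line with distortion at most $2N$: place each node at the time a depth-first walk first visits it. In the worst case, the cones improve on this only slightly.

**Theorem 5.** *Consider optimal cones.*

*(i) There is an absolute $c>0$ such that, for every large $N$, some tree with $N$ nodes has $D\ge cN/\log\log N$ in every order embedding, for every $n$ and every $K$.*

*(ii) For every $K$ and all sufficiently large $N$, every tree with $N$ nodes has an order embedding in dimension $O(\log N)$ with $D\le C_KN/\log\log N$.*

*Proof.* See Appendices D and E. ∎

The tree in (i) is a comb with $O(\log\log N)$ long teeth that ends in a star. The room available to descendants shrinks doubly exponentially from one tooth to the next, until the star is pressed onto a line.

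**Euclidean entailment cones.** By Lemma 1(b), Klein coordinates turn an order embedding for the optimal cones into one for the Euclidean cones. The hyperbolic model thus represents no additional orders. It does, however, have a metric advantage.

**Theorem 6.** *There is an absolute $c>0$ such that, for large $N$, every order embedding of the complete binary tree in Euclidean cones has $D\ge N^c$, for every $n$ and $K$. Theorem 5(i) also holds for Euclidean cones.*

*Proof.* See Appendix B. ∎

## 4. Embedding with non-geodesic cones

Negative curvature and partial orders are compatible if the cones need not be geodesic. In the upper half-plane, the umbral cone of Yu et al. at $(a,h)$ is $\{(a',h'):|a'-a|\le c(h-h')\}$, for a fixed $c>0$. The standard half-plane drawing of a tree fits these cones.

**Proposition 7.** *For every $\varepsilon>0$, every tree has an order embedding in umbral cones with distortion at most $1+\varepsilon$.*

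*Proof.* Take $\lambda\ge8N$ and put the root at $(0,1)$. Put the $i$-th child of $(a,\lambda^{-j})$ at $(a+ic\lambda^{-j}/(2N),\ \lambda^{-j-1})$, which lies in its parent's cone.

Let distinct nodes $x,y$ have lowest common ancestor at depth $j$. If they are incomparable, their horizontal distance is at least $c\lambda^{-j}/(4N)$ and their vertical distance is less than $\lambda^{-j-1}$. So neither lies in the other's cone.

In all cases $\|x-y\|\asymp\lambda^{-j}$, with constants independent of $\lambda$. The formula $\cosh d=1+\|x-y\|^2/(2h_xh_y)$ then gives $d=d_T\log\lambda+O(1)$. Let $\lambda\to\infty$. ∎

## 5. Conclusion

Exact entailment in the cones of Ganea et al. rules out the near-isometric tree embeddings that motivate hyperbolic space. No optimizer, dimension or admissible aperture restores them. The results are asymptotic and concern exact order embeddings, and we have not optimized the constants. We leave open whether Theorem 5(ii) holds in a fixed dimension, and what happens when a small fraction of pairs may be misclassified.

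## A. Proof of Lemma 1

Let $d=d(x,y)>0$ and $\Xi=\pi-\angle Oxy$. Part (a) follows by comparing

$$\cosh r_y=\cosh r_x\cosh d+\sinh r_x\sinh d\cos\Xi$$

with

$$\cosh R\,\cosh(\tau(x)+d)=\cosh r_x\cosh d+\sinh r_x\sinh d\cos\psi(x).$$

For Euclidean cones, with $d=\|y-x\|$, compare in the same way

$$\|y\|^2=\|x\|^2+d^2+2d\|x\|\cos\Xi\quad\text{with}\quad K^2+(t_K(x)+d)^2=\|x\|^2+d^2+2d\|x\|\cos\psi(x).$$

This gives the Euclidean statement in (b).

For the hyperbolic statement we use the shadow description of Yu et al. If $r_x>R$, the law of sines shows that $y\in\mathfrak S_x$ exactly when the ray from $x$ pointing away from $y$ meets the closed ball of radius $R$ about $O$. In Klein coordinates, this describes the Euclidean cone with $K=\beta$. If $r_x=R$, both cones are the outer tangent half-space.

Finally, squaring shows that (b) is equivalent to $r_y\ge r_x$ and $\langle\hat x,\hat y\rangle\ge\beta^2+t_\beta(\hat x)t_\beta(\hat y)$. After division by $\|\hat x\|\|\hat y\|$, the right side is $\cos(\kappa(r_x)-\kappa(r_y))$. This gives (c). ∎

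## B. Proofs of Lemma 3 and Theorem 6

On $\mathbb R^{1+n}$, put $[(t,p),(t',p')]=tt'-\langle p,p'\rangle$ and $Q(Y)=[Y,Y]$. Call $(t,p)$ *causal* if $t\ge\|p\|$. Sums of causal vectors are causal, and products of causal vectors are non-negative.

**Lemma 8.** *Place the complete binary tree of depth $k$ in $\mathbb R^n$. Let $\beta_x\in[0,\|x\|]$ be a non-increasing function of $\|x\|$. For $\|y\|\ge\|x\|$ put*

$$y^x=\big(t_{\beta_x}(y)-t_{\beta_x}(x),\ y-x\big).$$

*Suppose that, for some $\delta>0$ and $L\ge1$:*

- *$x\preceq y$ if and only if $\|y\|\ge\|x\|$ and $y^x$ is causal;*
- *$\|y^x-v^x\|\ge\delta$ for every $x$ and all distinct $y,v\succeq x$;*
- *the set of nodes has diameter at most $L\delta/2$.*

*Then $k\le C\log(2L)$, for an absolute constant $C$.*

*Proof.* Scale so that $\delta=1$. We have

$$t_\beta(v)-t_\beta(y)=\int_{\|y\|}^{\|v\|}\frac{a\,da}{\sqrt{a^2-\beta^2}},\tag{4}$$

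and the integrand increases with $\beta$. So for $x\preceq y\preceq v$, the vector $v^x-y^x-v^y$ has the form $(t,0)$ with $t\ge0$. In particular, $v^x-y^x$ and $v^x-v^y$ are causal. Hence

$$A(x)=\max_{v\succeq x}Q(v^x)\qquad\text{and}\qquad B(x)=\max_{v,w\succeq x}[v^x,w^x]$$

are non-increasing down the tree. Clearly $A(x)\le B(x)$.

**Claim.** Let $c=10^{-6}$. If $x$ has great-grandchildren, one of them, $g$, satisfies $A(g)B(g)\le(1-c)A(x)B(x)$.

Suppose not. Write $A=A(x)$ and $B=B(x)$, and abbreviate $v^x$ to $\bar v$. Then $A,B>0$, and each of the eight great-grandchildren $g$ has $A(g)\ge(1-c)A$ and $B(g)\ge B/2$. For each $g$ fix a *witness* $v\succeq g$ with $Q(v^g)\ge(1-c)A$. In Steps 1–4, $y$ is any node in the three generations below $x$.

*Step 1. If $v$ is a witness below $y$, then $Q(\bar y)\le[\bar y,\bar v]\le cA$.*

Indeed, $(1-c)A\le Q(v^y)\le Q(\bar v-\bar y)\le Q(\bar v)\le A$. Also $Q(\bar v)-Q(\bar v-\bar y)=[\bar y,\bar v]+[\bar y,\bar v-\bar y]$, and the last product is non-negative.

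*Step 2. If moreover $v'$ is a witness not below $y$ and $\|v'\|\le\|v\|$, then $[\bar y,\bar v']\ge A/4$.*

We first show that $Q(\bar v'-\bar y)\le cA$.

Suppose $\|v'\|\ge\|y\|$. By (4), the quantity $E(w)=Q(\bar w-\bar y)-Q(w^y)$ is a non-decreasing function of $\|w\|$ for $\|w\|\ge\|y\|$. Since $y\not\preceq v'$, we have $Q(v'^{\,y})<0$. Hence $Q(\bar v'-\bar y)\le E(v')\le E(v)\le cA$.

Suppose instead $\|v'\|<\|y\|$. If $Q(\bar v'-\bar y)\ge0$, then $\bar y-\bar v'$ is causal. This gives $Q(\bar y)\ge Q(\bar v')\ge(1-c)A$, contrary to Step 1.

It follows that $2[\bar y,\bar v']=Q(\bar v')+Q(\bar y)-Q(\bar v'-\bar y)\ge(1-2c)A$.

*Step 3. A triangle inequality.* Choose $w_0,w_1\succeq x$ with $[\bar w_0,\bar w_1]=B$. Put $Z=\bar w_0+\bar w_1$, so that $Q(Z)\ge2B$. For strict descendants $v,w$ of $x$, define

$$\mu_v=[\bar v,Z]\in(0,2B],\qquad \rho(v,w)=\sqrt{\frac{[\bar v,\bar w]}{\mu_v\mu_w}}.$$

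Take Lorentz coordinates in which $Z$ lies on the time axis, and write $\bar v=t_v(1,p_v)$ with $\|p_v\|\le1$. Then

$$\rho(v,w)^2=\frac{1-\langle p_v,p_w\rangle}{Q(Z)}\le\frac1B.$$

Given three of the vectors $p_v$, extend them to unit vectors $\tilde p_v$ using three new orthogonal coordinates. Then $1-\langle p_v,p_w\rangle=\frac12\|\tilde p_v-\tilde p_w\|^2$ for each of the three pairs. So $\rho$ satisfies the triangle inequality.

*Step 4. Bounds on $\mu$.* Since $B(y)\ge B/2$, there are $w,w'\succeq y$ with $[\bar w,\bar w']\ge B/2$. We have $[\bar y,\bar w]\le Q(\bar w)\le A$, and likewise for $w'$. The triangle inequality through $y$ gives

$$\sqrt{B/2}\le\sqrt{A/\mu_y}\,\big(\sqrt{\mu_w}+\sqrt{\mu_{w'}}\big),$$

so $\mu_y\le16A$. For a pair $(y,v')$ as in Step 2, the bound $\rho^2\le1/B$ gives $\mu_y\mu_{v'}\ge AB/4$. Such a pair therefore satisfies

$$\mu_y\ge A/8,\qquad\mu_{v'}\ge B/64,\qquad\rho(y,v')^2\ge\frac1{128B}.\tag{5}$$

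*Step 5. The contradiction.* One child of $x$ lies above a witness of largest norm. By (5), the four witnesses below the other child have $\mu\ge B/64$. Let $a$ be the grandchild of $x$ above a witness of largest norm among these four. Then $\mu_a\ge A/8$, again by (5).

Let the children $g,g'$ of $a$ have witnesses $v,v'$, where $\|v'\|\le\|v\|$. Then (5) holds for $(g,v')$. By Step 1, each of $\rho(g,v)^2$, $\rho(a,v)^2$ and $\rho(a,v')^2$ is at most $512c/B$. The triangle inequality along $g,v,a,v'$ gives $1/128\le9\cdot512c$, which is false. This proves the claim.

To finish, let $o,o'$ be the children of the root, with $\|o\|\ge\|o'\|$. Let $v\succeq o$. By (4), the time coordinate of $v^o$ is at most that of $v^{o'}$. The latter is less than $\|v-o'\|\le L/2$, because $o'\not\preceq v$. Hence $\|v^o\|\le L$ and $A(o)B(o)\le L^4$.

Apply the claim repeatedly. Within $O(\log 2L)$ generations, either the tree ends or we reach a non-leaf $x\succeq o$ with $A(x)\le1/(48L)$.

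Let $a$ be a child of $x$. For $v\succeq a$, write $v^x=t_v(1,p_v)$ in the original coordinates. Then $t_a\ge1/\sqrt2$ and $t_v\le L$. Also $[a^x,v^x]\le A(x)$, so

$$t_v^2\|p_v-p_a\|^2\le2t_v^2\big(1-\langle p_v,p_a\rangle\big)\le2A(x)\,t_v/t_a\le1/16.$$

The points $v^x$ are thus $1$-separated and lie within $1/4$ of a segment of length at most $\sqrt2L$. There are at most $4L$ of them, so at most $\log_2(4L)$ generations remain. ∎

**Proof of Lemma 3.** Let $s$ be the smallest distance between nodes, and let $\gamma$ be the value of $\cosh r$ at the root. Every node $y$ has $\sinh r_y\le\Lambda\sinh R_y$, so

$$\gamma\le\cosh r_y\le\Lambda\cosh R_y\le\Lambda\gamma.$$

By Lemma 2(i), all nodes are within $\operatorname{arcosh}\Lambda$ of the root. So two nodes $y,v$ at distance $d$ satisfy $\sinh(d/2)\le\Lambda d/2$.

Put $P=\sqrt{\sinh r_y\sinh r_v}\,\|\omega_y-\omega_v\|$. By (2), $P\le\Lambda d$ and $d\le|r_y-r_v|+P$. From

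$$\|\hat y-\hat v\|^2=(\tanh r_y-\tanh r_v)^2+\frac{P^2}{\cosh r_y\cosh r_v}$$

we get $P/(\Lambda\gamma)\le\|\hat y-\hat v\|\le2\Lambda d/\gamma$.

Now let $x\preceq y,v$, and put $t(r)=\sqrt{\tanh^2r-\tanh^2R_x}$. Then $t(r)\le\tanh r/\cosh R_x$. So between $r_y$ and $r_v$,

$$t'(r)\ge\frac{\cosh R_x}{\cosh^2r}\ge\frac1{\Lambda^3\gamma}.$$

By Lemma 1(b), Lemma 8 now applies to the Klein coordinates, with $\beta_x=\tanh R_x$, $\delta=s/(2\Lambda^3\gamma)$ and $L=8\Lambda^4\Phi$. ∎

**Proof of Theorem 6.** Apply Lemma 8 with $\beta_x=K$, with $\delta$ the smallest distance, and with $L=2\Phi$. This gives $k=O(\log2\Phi)$, and (3) yields the first statement.

For the second, multiply a Euclidean order embedding and its parameter $K$ by a small $\eta>0$. Read the result as Klein coordinates, with $\tanh R=\eta K$. By Lemma 1(b), this is an order embedding for optimal hyperbolic cones. Its distortion tends to the Euclidean one as $\eta\to0$, and Theorem 5(i) is uniform in $K$. ∎

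## C. Proof of Theorem 4

Let $k$ be the depth, so that $b^k\le N\le2b^k$.

**Lower bound.** Let $s$ be the smallest distance, and put $X=\log_2(2\Phi)$. We show that

$$k\log_2b\le X^2/2+O_b(X).\tag{6}$$

This gives $X\ge\sqrt{2\log_2N}-O_b(1)$, and (i) then follows from (3).

Apply Lemma 3 to a binary subtree. Either $k=O(X)$, or some node $x_0$ at depth $O(X)$ has $\alpha(x_0)<1/(32\Phi)$. If $\Phi s\le1$, then $\alpha(x_0)\sinh(\Phi s)\le s/4$. Lemma 2(ii) then allows at most $2\Phi+1$ nodes below $x_0$, so $k=O(X)$.

Assume therefore that $\Phi s>1$. For $x\succeq x_0$ put

$$\ell(x)=\log\frac1{4\Phi\alpha(x)}\in(2,\infty].$$

For finite $\ell\le\ell(x)$ we have $\alpha(x)\sinh\ell\le1/(8\Phi)\le s/4$. So Lemma 2(ii) applies up to distance $\ell(x)$ from $x$.

Let $x_{j+1}$ be a descendant of $x_j$ of least depth with $d(x_j,x_{j+1})>\ell(x_j)$. Stop at the first $x_J$ that has none. By Lemma 2(i),

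$$\ell(x_{j+1})\ge\ell(x_j)+d(x_j,x_{j+1})-1.$$

So $z_j=(\ell(x_j)-1)/s$ satisfies $z_{j+1}\ge\max(2z_j,1)$. For $j<J$ we also have $z_j\le\Phi$.

Let $m_j$ be the number of generations from $x_j$ to $x_{j+1}$, and let $m_J$ be the number from $x_J$ to the leaves. All of generation $m_j-1$ below $x_j$ lies within $\min(\ell(x_j),\Phi s)$ of $x_j$. Lemma 2(ii) gives

$$b^{m_j-1}\le2\Phi+1\quad(0\le j\le J),\qquad b^{m_j-1}\le5z_j\quad(1\le j<J).$$

For $1\le j<J$ we have $0\le\log_2z_j\le X-(J-1-j)$. Therefore

$$\sum_jm_j\log_2b\le\sum_{i=0}^{\lfloor X\rfloor}(X-i)+O_b(X),$$

which proves (6).

**Upper bound.** Choose $W\ge1$ such that $\kappa(r+W)\le\kappa(r)/(2b)$ for all $r\ge R$. Given non-negative integer labels $h(x)$ that increase strictly along edges, put $r_x=R+Wh(x)$.

In dimension two, caps are arcs. Cut the arc of each node into $b$ equal parts, and centre one child's arc in each part. By Lemma 1(c), this is an order embedding.

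If incomparable nodes $x,y$ have lowest common ancestor $p$, then $\angle(\omega_x,\omega_y)\ge\kappa(r_p)/b$. If also $h(x)=h(y)\ge2h(p)$, then (2) and $\kappa(r)\asymp e^{-2r}$ give $d(x,y)\ge c_{b,K}>0$. Nodes with different labels are at distance at least $W$.

To choose the labels, divide the generations into consecutive bands. Band $j\ge1$ contains $n_j=\lceil j/\log_2b\rceil$ generations. Put

$$h_1=0,\qquad h_{j+1}=2(h_j+b^{n_j}).$$

Each component of band $j$ has at most $b^{n_j}$ nodes. Label them $h_j,h_j+1,\dots$ in breadth-first order. Two nodes with the same label lie in different components of one band. Their lowest common ancestor lies in an earlier band, so its label is at most half of theirs. Thus all distances are bounded below by a positive constant.

Since $b^{n_j}\le b\,2^j$, we have $h_{J+1}\le bJ\,2^{J+1}$. The tree is covered by $J=\lceil\sqrt{2\log_2N}\rceil$ bands. So $\Phi=O_{b,K}\big(\sqrt{\log N}\;2^{\sqrt{2\log_2N}}\big)$, and (3) gives (ii). ∎

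## D. Proof of Theorem 5(i)

Let $M$ be a sufficiently large absolute integer. For an integer $D\ge256$, put $L=MD$ and $m=\lceil C\log\log D\rceil$, where $C$ is a large absolute constant.

Take a path from the root $p_0$ through nodes $p_1,\dots,p_m$, spaced $L$ edges apart. At each $p_i$ with $i<m$, attach another path of length $L$, called a *tooth*. Attach $2D+2$ leaves to $p_m$. This tree has $O(D\log\log D)$ nodes. We show that it has no order embedding of distortion at most $D$. The theorem follows, since adding leaves cannot lower the optimal distortion.

Suppose that $s\,d_T\le d\le u\,d_T$, where $u=Ds$. For $i<m$, let $a_i$ and $b_i$ be the children of $p_i$ on the main path and on the tooth. Put

$$\lambda_i=\min\{d(p_i,v):v\succeq p_i,\ d_T(p_i,v)\ge L\}\ \ge\ Mu.$$

When working at $p_i$, we write $e_v$ for the unit direction from $p_i$ to $v$.

**Step 1. A fork needs room.** Suppose some unit vector $e$ satisfies $\|e_v-e\|\le\theta$ for all $v\succeq p_i$ with $d(p_i,v)\ge Mu$. Then

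$$\theta\sinh\lambda_i\ge2u.\tag{7}$$

To see this, let $v$ attain $\lambda_i$. The other branch at $p_i$ contains a node $y$ with $\lambda_i\le d(p_i,y)\le\lambda_i+u$. Move $y$ back along the geodesic to distance $\lambda_i$ from $p_i$, and apply (2). This gives $Mu\le d(v,y)\le u+2\theta\sinh\lambda_i$.

**Step 2. Thin cones lead to a contradiction.** Put $u'=\min(u,1)$. Applying (7) with $\theta=2\alpha(p_i)$, and then Lemma 2(i), gives

$$\alpha(p_{i+1})/u'\le\big(\alpha(p_i)/u'\big)^2.$$

Suppose that some $i\le m/2$ satisfies

$$\cosh\lambda_i\ge e^{u+1}/u'.\tag{8}$$

Then $\alpha(p_{i+1})/u'\le e^{-u-1}$ by Lemma 2(i). Repeated squaring gives $\alpha(p_m)\le e^{-u}/(4D)$, so $\alpha(p_m)\sinh u\le s/4$. By Lemma 2(ii), $p_m$ has at most $2D+1$ children, a contradiction.

If $u\ge M^{-1/2}$, then (8) holds for $i=0$. From now on, assume that $u<M^{-1/2}$.

**Step 3. Slack controls angles.** With $\tau$ as in Lemma 1(a), put

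$$\nu(x,v)=\tau(v)-\tau(x)-d(x,v),\qquad G(x,y,v)=d(x,y)+d(y,v)-d(x,v).$$

Triangle defects like $G$ were used to study ball containment by Felsner et al. We have $\nu(x,v)\ge0$ exactly when $x\preceq v$, and

$$\nu(x,v)=\nu(x,y)+\nu(y,v)+G(x,y,v).\tag{9}$$

Let $\sigma_i=\max_{v\succeq a_i}\nu(a_i,v)/u$. By (9), the maximum is attained at a leaf, and $\sigma_i$ is non-increasing in $i$. For $v\succeq a_0$, both $\nu(b_0,v)$ and $\nu(a_0,b_0)$ are negative. So $\nu(a_0,v)\le G(a_0,b_0,v)\le4u$, and hence $\sigma_0\le4$.

Put $\varepsilon_i=u\coth\lambda_i$, so that $u\le\varepsilon_i\le u\coth(Mu)\le2M^{-1/2}$.

For $1\le i\le m$, let $e$ be the direction at $p_i$ that continues the geodesic from $a_{i-1}$. Let $v$ be a strict descendant of $p_i$. Write $\lambda=d(a_{i-1},p_i)\ge\lambda_{i-1}/2$ and $\lambda'=d(p_i,v)$. By (1) and (9),

$$\tfrac12\sinh\lambda\sinh\lambda'\,\|e_v-e\|^2=\cosh(\lambda+\lambda')-\cosh d(a_{i-1},v)\le u\sigma_{i-1}\sinh(\lambda+\lambda').$$

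Since $\coth(t/2)\le2\coth t$, it follows that

$$\|e_v-e\|^2\le2\sigma_{i-1}\big(2\varepsilon_{i-1}+u\coth d(p_i,v)\big).\tag{10}$$

When $d(p_i,v)\ge Mu$, the right side is at most $\sigma_{i-1}$. So for $1\le i<m$, (7) and $\coth t\le1+1/\sinh t$ give

$$\sqrt{\sigma_{i-1}}\,\sinh\lambda_i\ge u,\qquad\varepsilon_i\le u+\sqrt{\sigma_{i-1}}.\tag{11}$$

**Step 4. Each fork reduces the slack.** Fix $1\le i<m$. Write $p=p_i$, $S=u\sigma_{i-1}$ and $\varepsilon=\max(\varepsilon_{i-1},\varepsilon_i)$. Leaves below $p$ are at distance at least $\lambda_i$ from $p$. By (10), any two of them satisfy

$$u\,\|e_v-e_{v'}\|^2\le24\varepsilon S.\tag{12}$$

Let $y$ be a child of $p$, at distance $\ell\le u$ from $p$. Let $v$ be any leaf below $p$, at distance $\lambda$ from $p$. By (1) and the mean value theorem, some $\xi\in[\lambda-\ell,\lambda+\ell]$ satisfies

$$G(p,y,v)=\frac{\sinh\ell\,\sinh\lambda}{2\sinh\xi}\,\|e_y-e_v\|^2=\big(1+O(\varepsilon)\big)\,\frac\ell2\,\|e_y-e_v\|^2.\tag{13}$$

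Here we used $|\log\sinh\lambda-\log\sinh\xi|\le u\coth(\lambda_i/2)\le2\varepsilon$.

If $y\preceq v$, then $G(p,y,v)\le S$ by (9). For any other leaf $v'$ below $p$, (12) and (13) then give

$$G(p,y,v')-G(p,y,v)\le O(\sqrt\varepsilon)\,S.$$

Now let $v$ be a leaf below $a=a_i$, and let $v'$ be the leaf below $b=b_i$. The signs of $\nu$ show that

$$\begin{aligned}\nu(a,v)&\le\nu(a,v)+\nu(b,v')-\nu(a,v')-\nu(b,v)\\&=\big[G(p,a,v')-G(p,a,v)\big]+\big[G(p,b,v)-G(p,b,v')\big]\le O(\sqrt\varepsilon)\,S.\end{aligned}$$

The implied constants are absolute and independent of $M$. So for large $M$,

$$\sigma_i\le\varepsilon^{1/4}\sigma_{i-1}\le\sigma_{i-1}/2.\tag{14}$$

**Step 5. Iteration.** By (14), $\sigma_6\le1/16$. For $i\ge6$, (11) and (14) give

$$\sigma_{i+2}\le(u+\sqrt{\sigma_i})^{1/4}\sigma_i\le\max(u,\sqrt{\sigma_i})^{1/8}\sigma_i.$$

As long as $\sigma_i>u^6$, this implies $\sigma_{i+2}\le\sigma_i^{49/48}$. Hence, if $C$ is large, some $i\le m/2-1$ has $\sigma_i\le\max(u^6,D^{-4})$.

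If $\sigma_i\le u^6$, then (11) gives $\sinh\lambda_{i+1}\ge u^{-2}$. So (8) holds for $i+1$, which Step 2 excludes.

If $\sigma_i\le D^{-4}$, apply (10) to the children $v$ of $p_m$. Since $u\coth s\le u+D$, we get $\|e_v-e\|\le2D^{-3/2}$. Moreover $2D^{-3/2}\sinh u\le4sD^{-1/2}\le s/4$. Lemma 2(ii) again allows only $2D+1$ children, a contradiction. ∎

## E. Proof of Theorem 5(ii)

Put $m=\lfloor(\log\log N)/40\rfloor$ and $\Delta=2N/m$. We cut the tree into $O(m)$ clusters and lay out each one radially, once it has moved far enough from the others.

**Clusters.** We use a standard decomposition, in the style of Frederickson (1997). While more than $N/m$ nodes remain, mark a deepest node whose remaining subtree has more than $N/m$ nodes, and delete that subtree. Then, in the original tree, also mark the root and all lowest common ancestors of marked nodes. At most $2m+2$ nodes are marked.

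Each component of unmarked nodes has at most $N/m$ nodes. At most one marked node hangs directly below it, because the marks are closed under lowest common ancestors. Form clusters as follows.

- A component together with such a marked node is a cluster.
- A marked node with a marked parent is a cluster.
- The remaining components below each marked parent are grouped greedily into clusters of at most $\Delta$ nodes, all but one of which have at least $N/m$ nodes.

This partitions the non-root nodes into at most $9m$ clusters of size at most $\Delta$. The topmost nodes of a cluster share a parent, its *anchor*. A cluster contains at most one marked node, its *exit*. Only the exit can have children outside the cluster. The *trunk* of a cluster is its path to the exit, and is empty if there is no exit.

Walk through each cluster depth-first from its anchor, going along the trunk first. Let $\operatorname{pos}(x)\le2\Delta$ be the time of the first visit to $x$. Within a cluster, $|\operatorname{pos}(x)-\operatorname{pos}(y)|\ge d_T(x,y)$. Treat the root as a trunk node with $\operatorname{pos}=0$.

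**Stages.** Place the root at stage $m$, and call this stage an *opening*. At each later stage $w$, a node is *ready* if it is unplaced and its parent is placed. The stage is an *opening* if some ready node belongs to a cluster that has not been started.

If $(w/4,w]$ contains no opening, call $w$ a *flush* and place all remaining nodes of all started clusters. Otherwise, place exactly the ready nodes. Let $w(x)$ be the stage of $x$. It increases by $0$ or $1$ along each edge.

A flush is followed by an opening unless the tree is finished. So after an opening $e$, the next opening or the end comes by stage $4e+1\le5e$. Hence, for large $N$,

$$m\le w(x)\le m\,5^{9m+1}\le\sqrt{\log N}.\tag{15}$$

**Radii.** Choose $W\ge2$ such that $\kappa(r+W)\le\kappa(r)/20$ for all $r\ge R$. Put

$$r_x=R+3W\,w(x)+\operatorname{pos}(x)/\Delta+W\cdot\mathbf 1[x\text{ is not a trunk node}].$$

Nodes that are $j\ge1$ stages apart have radii that differ by between $Wj$ and $5Wj$.

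**Directions.** A *block* is a connected component of the nodes of one stage. It is a single node unless the stage is a flush, and it always lies in one cluster. Its *gate* $q$ is the exit if the block contains it, and is otherwise the top node. Only the gate can have children outside the block. Within a block, cap radii decrease strictly with $\operatorname{pos}$.

Given the cap of the top node, centre all caps of the block on one great circle and view them as arcs. The arcs on the path from the top to $q$ are given a common right endpoint.

Let $z$ be any other node of the block. Let $i(z)$ be its rank in the mirror preorder, in which children are visited in the opposite order. Put the left endpoint of $z$ at distance $\eta\,i(z)$ to the right of the left endpoint of its last ancestor on the path.

For small $\eta>0$, containment within the block is the ancestor relation:

- The arc of $z$ is shorter than all path arcs, and it lies in exactly those of its ancestors.
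- For two nodes hanging from the same path node, containment means precedence in both preorders. That is the ancestor relation.
- For two nodes hanging from different path nodes, the longer arc hangs lower and so begins further right. Neither contains the other.

Suppose $q$ has children outside the block, and write $\kappa=\kappa(r_q)$. The caps off the path then have radius at most $\kappa/20$. They miss the cap whose diameter is the right half of the arc of $q$.

Centre the outside children at distance $\kappa/4$ from the centre of that cap, in directions at mutual angle at least $\pi/3$. The usual packing argument provides $N$ such directions in dimension $O(\log N)$. The centres are at least $\sin(\kappa/4)\ge\kappa/5$ apart, and the children's caps have radius at most $\kappa/20$. So these caps lie in the chosen cap and are at least $\kappa/10$ apart. By induction and Lemma 1(c), we obtain an order embedding.

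**Distances.** By Lemma 2(i), every edge has length at most $6W$. We claim that nodes $x,y$ of the same stage $w$ satisfy

$$d(x,y)\ge d_T(x,y)/\Delta.\tag{16}$$

If they lie in one cluster, their radii give this. Otherwise, their lowest common ancestor is a gate $q$, and $\angle(\omega_x,\omega_y)\ge\kappa(r_q)/10$. By (2),

$$\sinh\tfrac12d(x,y)\ge c_K\exp\big(3Ww-6W\,w(q)\big).\tag{17}$$

If $w(q)\le w/4$, then for large $N$ this gives $d(x,y)\ge m\ge d_T(x,y)/\Delta$.

Suppose that $w(q)>w/4$. We show that $(w(q),w]$ contains no flush. If $f$ were one, let $x',y'$ be the last ancestors of $x,y$ of stage $f$. They are distinct. There are two cases.

- If they lie in different clusters, one of the paths from $q$ down to them enters a new cluster. This gives an opening in $(w(q),f]\subseteq(f/4,f]$, which is impossible.
- If they lie in one cluster, then $f<w$. Both have children placed after the flush, so both are the exit, which is impossible.

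It follows that $d_T(x,y)\le2w$. By (15) and (17), $d(x,y)\ge c_K'e^{-3Ww}=N^{-o(1)}$. This exceeds $2w/\Delta$ for large $N$, which proves (16).

Finally, let $w(y)=w(x)+j$ with $j\ge1$, and let $y'$ be an ancestor of $y$ of stage $w(x)$. Then

$$d(x,y)\ge Wj,\qquad d(y,y')\le6Wj,\qquad d_T(y,y')\le2j\Delta.$$

By (16), $d_T(x,y)/\Delta\le d(x,y')+2j\le8\,d(x,y)$. The distortion is therefore at most $48W\Delta=O_K(N/\log\log N)$. ∎
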